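# How Safe Is the n-th Episode? Last-Iterate Risk under Almost Sure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier learner permanently discards every action that it finds to be unsafe. In a Markov Decision Process with $m$ unsafe state-action pairs it therefore suffers at most $m$ violations, and its risk averaged over $n$ episodes is at most $m/n$. We ask for its risk in episode $n$ itself. For every exploration rule driven by the barrier alone, the worst case is
$$(1+o(1))\,P\big(|Z|\le (m/3)^{3/2}/n\big),\qquad Z\sim N(0,1),$$
as $m\to\infty$, uniformly in $n$. This exceeds the average bound by a factor of order $\sqrt m$ for large $n$. For Assured Q-Learning the excess can be exponential in the number of states, even when $m=1$. Both effects disappear if the learner forgets episodes at a rate drawn at random once. This gives the minimax rate $O(m/n)$ in every episode. We also determine the trade-off between forgotten violations and risk.

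**Keywords:** Reinforcement Learning, Almost Sure Constraints, Last-iterate Guarantees

## 1. Introduction

Reinforcement Learning (RL) on physical systems has to account for the damage done during training. The usual measure is the cumulative number of constraint violations, and a curve that flattens is read as evidence that the agent has become safe. An operator, however, also needs the probability of damage in one particular episode, such as the first one after a training budget runs out. A bound on a sum says little about any one of its terms.

Castellano, Bazerque and Mallada (2020) study constraints that must hold with probability one. Their Barrier-learner removes an action once it leads to damage or to a state with no actions left. Their Assured Q-Learning combines this rule with Q-Learning, and its violation curve flattens in a grid-world. Later work bounds the time needed to find all unsafe pairs (Castellano et al., 2022, 2023). Those bounds grow with the inverse of the smallest transition probability, so they give no rate that is uniform over environments.

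The closest analogue is online learning with a mistake bound $m$. There, error of order $m/n$, in some cases up to logarithms, is obtained by selecting an iterate (Angluin, 1988; Littlestone, 1989), by drawing one at random or voting (Helmbold and Warmuth, 1995; Freund and Schapire, 1999), or by cycling through stored data (Hanneke and Kontorovich, 2021). These results do not concern the current iterate of a single pass, which is the one a barrier learner executes. We know of no earlier uniform bound on its risk.

In this work we determine that risk. We first reduce it to a question about sums of geometric variables (Section 2). We then find its exact worst-case asymptotics under barrier-driven exploration, and obtain the last-iterate rate of the Perceptron as a by-product (Section 3). Letting rewards steer the exploration can make the risk exponentially larger (Section 4). A randomized modification, applicable to any of these learners, restores the optimal rate (Section 5). Section 6 concludes.

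## 2. Risk decomposition

Consider a finite Markov Decision Process (MDP) with action sets $\mathcal A(s)$, an initial distribution, a safe terminal state called the goal, and a terminal damage state $s_D$. A pair $(s,a)$ is *unsafe* if every policy started from it reaches $s_D$ with positive probability. In the notation of Castellano et al. (2020), this means $B^*(s,a)=-\infty$. Let $m$ be the number of unsafe pairs. The MDP is *feasible* if some policy avoids damage almost surely from the initial distribution.

The learner keeps a barrier $B$, that is, a set $\mathcal B(s)$ of permitted actions at each state, initially $\mathcal A(s)$. A state is *dead* if $\mathcal B(s)=\emptyset$. When an action leads to $s_D$ or to a dead state, it is removed and the episode stops. We call this a *failure*. An episode that starts in a dead state is skipped and is not a failure. We assume that every episode ends almost surely, through a failure, the goal or a fixed step limit. Our objects of study are
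$$d_n=P(\text{episode } n \text{ ends in } s_D)\ \le\ f_n=P(\text{episode } n \text{ fails}).$$
By induction only unsafe pairs are removed, and each failure removes exactly one. Hence
$$\sum_{n\ge1}f_n\le m. \tag{1}$$

An explorer is *barrier-driven* if it draws actions from a distribution $\pi(\cdot\mid s,B)$ on $\mathcal B(s)$. The rule $\pi$ may depend on the state and action sets, but not on the transition kernel. The *uniform explorer* is the main example. The *hazard* $h(B)$ is the probability that an episode started with barrier $B$ fails. The *jump chain* $B_0,\dots,B_J$, with $J\le m$, is the sequence of distinct barriers visited.

**Lemma 1 (Jump decomposition).** *Given the jump chain of a barrier-driven explorer, its failure times are $T_j=G_1+\dots+G_j$ for $j\le J$. The $G_i$ are independent geometric variables on $\{1,2,\dots\}$ with parameters $h(B_{i-1})$.*

*Proof.* Let $K(B,B')$ be the probability that an episode turns $B$ into $B'\ne B$. The probability of staying at $B$ for exactly $t$ episodes and then moving to $B'$ is
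$$(1-h(B))^{t-1}h(B)\cdot \frac{K(B,B')}{h(B)}.$$
Multiplying these factors along the chain gives the claim. ∎

**Remark 2 (Deterministic mazes).** Take the uniform explorer in a deterministic MDP with no step limit. An episode that plays an unsafe pair cannot reach the goal, so it fails. Couple the walks before and after a removal so that they agree until the former plays the removed action. This shows that a removal never increases the hazard. Thus $f_n$ is non-increasing, and (1) gives $f_n\le m/n$. With random transitions the argument breaks down, since removing a slightly risky action may push the agent toward a very risky one.

We need three standard kinds of estimate. Part (a) holds with a better constant for all log-concave laws (Bobkov et al., 2022).

**Lemma 3 (Geometric sums).** *Let $T$ be a sum of independent geometric variables with variances $v_i$. Let $\mu=ET$ and $\sigma^2=\sum_i v_i$.*

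*(a) $P(T=n)\le 2/\sigma$ for all $n$.*

*(b) $P(T=n)\le 16/(n-\mu)$ for all $n>\mu$.*

*(c) If $\sigma\to\infty$ and $\max_i v_i=o(\sigma^2)$, then uniformly in $n$,*
$$P(T=n)=\frac{e^{-(n-\mu)^2/2\sigma^2}+o(1)}{\sigma\sqrt{2\pi}}.$$

*Proof.* (a) The largest atom of a geometric variable is at most $v_i^{-1/2}$. This settles the case in which some $v_i>\sigma^2/4$. Otherwise, concavity of the logarithm gives, for $|t|\le\pi$,
$$|Ee^{itT}|=\prod_i\big(1+4v_i\sin^2\tfrac t2\big)^{-1/2}\le\big(1+\sigma^2\sin^2\tfrac t2\big)^{-2}\le\big(1+\sigma^2t^2/\pi^2\big)^{-2}. \tag{2}$$
Fourier inversion then bounds every atom by $\pi/(4\sigma)$.

(b) Put $u=n-\mu$. We may assume $u\ge1$ and, by (a), $\sigma<u/8$. Chebyshev's inequality gives $P(|T-\mu|\ge u/4)\le1/4$. So some integer within $u/4$ of $\mu$ has mass at least $1/(2u)$, and some integer in $[\mu+u/4,n]$ has mass at most $1/(3u)$. The law of $T$ is a convolution of log-concave laws and hence unimodal. Therefore $P(T=n)\le1/(3u)$.

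(c) The fourth central moment of the $i$-th summand is $v_i+9v_i^2$, so Lyapunov's condition holds. The normalized characteristic functions thus converge to the Gaussian one. By (2), dominated convergence applies in the inversion formula. ∎

Write $\Psi(x)=P(|Z|\le x)$. This function is increasing and concave on $[0,\infty)$, and is of order $\min\{1,x\}$. Under the hypotheses of (c), every set $I$ of integers satisfies
$$P(T\in I)\le(1+o(1))\,\Psi\big(|I|/2\sigma\big), \tag{3}$$
with asymptotic equality when $I$ is an interval centered at $\mu+o(\sigma)$. To see this, pass to a subsequence. If $|I|/\sigma$ is bounded, sum the estimate in (c). If $|I|/\sigma\to\infty$, the right side tends to one, and so does the mass of the centered interval.

## 3. Barrier-driven exploration

The worst case has a simple shape. A third of the unsafe pairs fail rarely and act as a clock. When the clock runs out, the agent is pushed onto the other two thirds, which fail in quick succession. A clock with $k$ ticks has relative precision at best about $k^{-1/2}$, as in the extremal property of the Erlang law (Aldous and Shepp, 1987). The resulting risk is of order $(m-k)\sqrt k/n$, which is largest at $k=m/3$.

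**Theorem 4 (Worst-case risk of episode $n$).** *Let $x=(m/3)^{3/2}/n$. The following hold for every barrier-driven explorer and every $n\ge1$. The terms $o(1)$ vanish as $m\to\infty$, uniformly in everything else.*

*(i) In every MDP with at most $m$ unsafe pairs,*
$$f_n\le(1+o(1))\Psi(x)\qquad\text{and}\qquad f_n\le(6\sqrt m+32)\,m/n .$$

*(ii) In some feasible MDP with $m$ unsafe pairs and $O(\log m)$ states,*
$$d_n\ge(1-o(1))\Psi(x).$$

*Proof of (i).* Condition on the jump chain. By Lemma 1 we must bound $\sum_{j\le J}P(T_j=n)$. A geometric variable with mean $\mu_i$ has variance $\mu_i^2-\mu_i$. By Cauchy–Schwarz, any sum $Y$ of at most $j$ of the $G_i$ satisfies
$$\operatorname{Var}Y\ge (EY)^2/j-EY. \tag{4}$$

The explicit bound is trivial for $n<4m$, so let $n\ge4m$. If $ET_j\le n/2$, Lemma 3(b) gives $P(T_j=n)\le32/n$. Otherwise (4) gives $\operatorname{Var}T_j\ge n^2/(8j)$, and Lemma 3(a) gives $P(T_j=n)\le6\sqrt j/n$. Summing over $j$ proves the explicit bound.

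The asymptotic bound is trivial for $n\le m^{1.45}$, because then $\Psi(x)\to1$. Let $n>m^{1.45}$. Now $\Psi(x)=\Omega(m^{1.45}/n)$, so terms of order $m^{1.4}/n$ are negligible.

Set $\delta=m^{-0.1}$, and let $k$ be the first index with $ET_k\ge(1-\delta)n$. By Lemma 3(b), the indices before $k$ contribute at most $16m/(\delta n)$, which is negligible. If there is no such $k$, this finishes the proof.

Call an index $i\le k$ *large* if $\mu_i>\delta n/\sqrt m$. Suppose the large indices have total mean at least $\delta n$. Then $\operatorname{Var}T_j\ge\delta^2n^2/(2\sqrt m)$ for all $j\ge k$. By Lemma 3(a), these $j$ contribute $O(m^{1.35}/n)$, which is again negligible.

Otherwise let $Y$ be the sum of the $G_i$ with $i\le k$ not large, and let $\sigma^2=\operatorname{Var}Y$. We have $EY\ge(1-2\delta)n$ and $n/k\to\infty$, so (4) gives $\sigma^2\ge(1-o(1))n^2/k$. Each summand has variance at most $\delta^2n^2/m=o(\sigma^2)$. Hence (3) applies to $Y$.

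Given all the other $G_i$, the event $n\in\{T_k,\dots,T_J\}$ says that $Y$ lies in a set of at most $m+1-k$ integers. Its probability is therefore at most
$$(1+o(1))\,\Psi\Big(\frac{(m+1-k)\sqrt k}{2n}\Big).$$
Finally, $(m+1-k)\sqrt k/2\le((m+1)/3)^{3/2}$ for every $k$, and concavity of $\Psi$ gives the claim. ∎

*Proof of (ii).* Suppose first that $n>0.9m$. Set
$$\ell=\lceil7\log_2m\rceil,\qquad k=\lfloor m/3\rfloor,\qquad b=m-k-2\ell,$$
$$\alpha=\min\{1,m^2/n\},\qquad \rho=\frac{k}{n-b/(2\alpha)},\qquad p=\rho/\alpha .$$
For large $m$ we have $k/n\le\rho\le2k/n$ and $1/(4m)\le p\le0.6$.

*The MDP.* It has three parts.

- The *clock* $c$ has $k$ actions. Each causes damage with probability $p$ and otherwise reaches the goal.
- The *pit* $w$ has $b$ actions. Each causes damage surely.
- The corridor states $g_1,\dots,g_{2\ell}$ have actions $0$ and $1$. Action $z_i$ moves from $g_i$ to $g_{i+1}$, where $g_{2\ell+1}$ is the goal. The other action moves to $c$ if $i\le\ell$, and to $w$ if $i>\ell$.

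The corridor thus consists of two combination locks, a standard device in exploration lower bounds. An episode starts at $g_1$ with probability $\alpha$ and at the goal otherwise. The MDP is feasible and has $k+b+2\ell=m$ unsafe pairs.

*The jump chain.* Choose $z\in\{0,1\}^{2\ell}$ uniformly at random. The probabilities of passing the two locks are
$$\lambda(B)=\prod_{i\le\ell}\pi(z_i\mid g_i,B),\qquad \lambda'(B)=\prod_{i>\ell}\pi(z_i\mid g_i,B).$$
For fixed $B$, each has mean $2^{-\ell}\le m^{-7}$.

Define an ideal chain as follows. Each of its first $k$ jumps removes an action drawn from $\pi(\cdot\mid c,B)$. Each of its next $b$ jumps walks through the first lock using $\pi$. If the walk plays a wrong action, that action is removed. Otherwise an action drawn from $\pi(\cdot\mid w,B)$ is removed.

The first $k$ ideal jumps are independent of $z$, and all of them are independent of $z_{\ell+1},\dots,z_{2\ell}$. By Markov's inequality and a union bound, with probability at least $1-1/m$ we have $\lambda\le m^{-5}$ before each of the first $k$ jumps, and $\lambda'\le m^{-5}$ before each of the next $b$.

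At such barriers, the true hazard is $\rho(1+O(m^{-4}))$ in the first phase, because $p\ge1/(4m)$. It is $\alpha(1-O(m^{-5}))$ in the second phase, because $c$ is then dead. In both phases the true jump law is within total variation $O(m^{-4})$ of the ideal one.

Couple the two chains step by step, and then fix a suitable $z$. With probability $1-o(1)$, the true jump chain has these hazards, and at least $b-\ell$ of the jumps $k+1,\dots,k+b$ are damage at $w$. Condition on any such chain.

*The timing.* By Lemma 1, $T_k$ has variance $\sigma^2=(1+o(1))k(1-\rho)/\rho^2$. Thus $\sigma=\Theta(n/\sqrt k)$ and $\sigma\le(1+o(1))n/\sqrt k$. It follows that
$$ET_k=n-\frac b{2\alpha}+o(\sigma),\qquad \frac b{2\sigma}\ge(1-o(1))x,$$
and that Lemma 3(c) applies to $T_k$. The delays $\Delta_j=T_{k+j}-T_k$ are independent of $T_k$.

If $\alpha=1$, then with probability $1-o(1)$ we have $\Delta_j=j$ for all $j\le b$. By Lemma 3(a), the probability of damage in episode $n$ is at least
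$$(1-o(1))\big[P(n-b\le T_k\le n-1)-2\ell/\sigma\big].$$
The equality case of (3) applies, and $\ell/\sigma=o(\min\{1,b/\sigma\})$. So this is at least $(1-o(1))\Psi(x)$.

If $\alpha<1$, then both $b/\alpha$ and $E\Delta_b$ are $O(n/m)=o(\sigma)$. Lemma 3(c) gives $P(T_{k+j}=n)\ge(1-o(1))/(\sigma\sqrt{2\pi})$, uniformly in $j\le b$. Summing over the $b-\ell$ damaging jumps gives at least $(1-o(1))\sqrt{2/\pi}\,x\ge(1-o(1))\Psi(x)$.

It remains to treat $n\le0.9m$. Delete the clock and the first lock, give the pit $m-\ell$ actions, and always start at the second lock. The same coupling shows that, with probability $1-o(1)$, the first $m-\ell\ge n$ episodes all end in damage. ∎

**Remark 5 (Two regimes).** For any $n=o(m^{3/2})$, damage in episode $n$ can have probability tending to one, although at most $m$ episodes ever fail. For $n\gg m^{3/2}$, the worst-case risk is asymptotic to
$$\sqrt{\frac{2}{27\pi}}\;\frac{m^{3/2}}{n}.$$
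For $m=30{,}000$ and $n=10^6$, the formula $\Psi(x)$ evaluates to $0.68$, while the average bound is $0.03$. No choice of the rule $\pi$ changes these asymptotics. The worst MDP does depend on $n$.

Part (i) used only that the learner is time-homogeneous, changes state only on failures, and fails at most $m$ times. It therefore covers every conservative mistake-bounded learner on independent, identically distributed data. The clock also appears in the classical example.

**Corollary 6 (Perceptron).** *Run the Perceptron from $w=0$ on i.i.d. examples in the unit ball that are separable with margin $\kappa$. It errs on the $n$-th example with probability $O(\kappa^{-3}/n)$. For all small $\kappa$ and all $n\ge\kappa^{-3}$, this order is attained by a distribution on six points.*

*Proof.* The upper bound is Theorem 4(i) with the mistake bound $\kappa^{-2}$ of Novikoff (1962).

For the lower bound, absorb the labels into the points, so that $y$ is a mistake when $w\cdot y\le0$ and is then added to $w$. Put $k=\lfloor\kappa^{-2}/64\rfloor$ and $s=1/(2\sqrt k)$. Use the points
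$$a_\pm=se_1\pm e_2,\qquad b_\pm=se_3\pm e_4,\qquad y_0=\tfrac12e_2+e_5,\qquad y_1=-se_1+\tfrac12e_4+\tfrac14e_5+e_6 .$$
After scaling by $1/2$, they lie in the unit ball and have margin at least $s/4\ge\kappa$ in the direction $e_1+e_3+e_5+e_6$. Give each $a_\pm$ probability $k/n$, give each of $b_\pm$ and $y_1$ probability $1/10$, and give $y_0$ the rest.

With probability bounded below, the first three mistakes are $y_0,b_+,b_-$. The next $k$ then alternate between $a_-$ and $a_+$, each with hazard $k/n$. After $j$ of them $w\cdot y_1=1/4-js^2$, so $y_1$ becomes a mistake at $j=k$. With probability at least $1/2$ it is the next one.

Throughout the following $k$ mistakes, $y_1$ stays correct, $w_4=\pm1/2$ and $sw_3\le1/2$. So one of $b_\pm$ is always wrong, and the hazard is at least $1/10$.

Given such a jump chain, each of these last $k$ mistakes occurs at a time $Y+\Delta$. Here $Y$ is the sum of the $k$ slow holding times, with mean $n$ and standard deviation $\sigma\sim n/\sqrt k$. The term $\Delta$ is independent of $Y$ and has mean $O(k)=O(\sigma)$. By Lemma 3(c), each of these times equals $n$ with probability $\Omega(1/\sigma)$. The total is $\Omega(k^{3/2}/n)$. ∎

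## 4. Assured Q-Learning

Assured Q-Learning is not barrier-driven, since its table $Q$ also changes in episodes that do not fail. It starts from $Q=0$ and updates permitted pairs by
$$Q(s,a)\leftarrow(1-\eta)Q(s,a)+\eta\big(r+\gamma\max_{a'}Q(s',a')\big).$$
With probability $\epsilon$ it acts uniformly on $\mathcal B(s)$, and otherwise greedily. We break ties by a fixed order. The table can count visits, which makes it a far more precise clock than the barrier.

**Theorem 7 (Exponential excess).** *Fix $\epsilon,\eta,\gamma\in(0,1)$. There are $c>0$ and $C>1$ such that, for every $\ell$, Assured Q-Learning satisfies*
$$\sup_n\ n\,d_n\ge cC^{\ell}$$
*in some feasible, deterministic, acyclic MDP with $3\ell$ non-terminal states, at most two actions per state, rewards in $[-1,1]$ and $m=1$. Conversely, $nf_n\le(2/\epsilon)^H$ whenever $m=1$, states have at most two actions, and episodes last at most $H$ steps.*

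*Proof.* Arrange the states in a line $g_1,h_1,u_1,\dots,g_\ell,h_\ell,u_\ell$, and start every episode at $g_1$. Each state has a *forward* action. Its reward is $-r_i$ at $g_i$, where $r_i\in(0,\gamma)$, and is $1$ at $h_i$ and $-1$ at $u_i$. Going forward from $u_\ell$ causes damage. The states $g_i$ and $u_i$ also have an *exit* to the goal, which has reward zero and wins ties. Put $a=\epsilon/2$ and $\beta=1-\eta$.

*The Q-values.* Exit values are always zero. By induction on time, $Q\le1$ everywhere and $\max Q(u_i,\cdot)=0$. So each visit to $u_i$ goes forward with probability $a$. After $j$ forward moves from $g_i$, the value at $h_i$ is $1-\beta^j$, and
$$Q(g_i,\text{forward})=(\gamma-r_i)(1-\beta^j)-\gamma\eta j\beta^{j-1}.$$
This is positive exactly when
$$1-r_i/\gamma>j\Big/\sum_{t=0}^{j-1}\beta^{-t}.$$
The right side decreases strictly from $1$ to $0$. For any threshold $k_i\ge2$, we can therefore choose $r_i$ so that forward becomes greedy after exactly $k_i$ forward moves. The forward probability at $g_i$ is $a$ until then and $1-a$ afterwards.

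*The time of damage.* Let $\tau_s(y)$ be the number of visits to $s$ needed for $y$ forward moves. These increasing maps are independent, and $\tau_s(y)$ is a sum of $y$ independent geometric variables, each of variance at most $a^{-2}$. The single damaging episode is
$$T=\tau_{g_1}\circ\tau_{u_1}\circ\dots\circ\tau_{g_\ell}\circ\tau_{u_\ell}(1).$$

We choose the thresholds from the inside out, keeping the running value in a deterministic interval $[L,(1+\delta)L]$ with integer endpoints and $\delta\le1$. Begin on the event $\tau_{u_\ell}(1)=L_0$, where $L_0$ is a large constant. This event has probability $c_0>0$, and on it $\delta=0$.

If the next map belongs to $g_i$, set $k_i=L$ and $\theta=a/(1-a)<1$. If it belongs to $u_i$, set $\theta=1$. In both cases the endpoints are mapped to variables with means $L/a$ and $(1+\theta\delta)L/a$. Put $\zeta=L^{-1/4}$. By Chebyshev's inequality, except with probability $4/\sqrt L$, the whole interval is mapped into
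$$\big[(1-\zeta)L/a,\ (1+\theta\delta+\zeta)L/a\big].$$
Round this interval inward. For $\zeta\le1/4$, the new parameters satisfy
$$L'\ge\tfrac32L,\qquad \delta'\le\frac{\theta\delta+2\zeta}{1-\zeta}\le\theta\delta+4\zeta .$$

Since $L$ grows geometrically, a large $L_0$ makes the terms $4\zeta$ sum to at most $1$, and the exceptional probabilities sum to at most $1/2$. In particular $\delta\le1$ throughout. Every second step contracts $\delta$, and $\zeta$ decays geometrically. So the final $\delta+1/L$ is exponentially small in $\ell$.

With probability at least $c_0/2$, $T$ is one of the $\delta L+1$ integers in the final interval. One of these integers $n$ therefore satisfies $nd_n\ge c_0/(2(\delta+1/L))$.

*The converse.* Each action has between $\epsilon$ and $2$ times its probability under the uniform explorer. Let $h$ be the initial hazard of that explorer. Until the only failure, the conditional probability of failing lies in $[\epsilon^Hh,\,2^Hh]$. Hence $f_n\le2^Hh(1-\epsilon^Hh)^{n-1}\le(2/\epsilon)^H/n$. ∎

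The rewards in this example are finely tuned. It shows that no bound of the form $\mathrm{poly}(|\mathcal S|,|\mathcal A|)/n$ holds for Assured Q-Learning.

## 5. Forgetful barrier learning

Both constructions rely on the learner progressing at a predictable speed. Algorithm 1 makes that speed random. It accepts any learner that satisfies (1), including Assured Q-Learning.

> **Algorithm 1: Forgetful wrapper**
>
> **Input:** a learner and a parameter $\delta\in(0,1/2]$.
>
> Draw $U$ uniformly from $[1-\delta,1]$, once.
>
> **For** each episode:
> 1. Run the learner for one episode.
> 2. With probability $U$, keep its updates. Otherwise restore its entire state, including $B$ and $Q$, to what it was before the episode.

A failure in a discarded episode is called *forgotten*. The analysis uses Bayes's observation that a binomial count with a uniform parameter is itself uniform. In effect, the wrapper performs the random-iterate conversion of Helmbold and Warmuth (1995) at all times at once, without storing past iterates.

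**Theorem 8 (Risk in every episode).** *Algorithm 1 satisfies $f_n\le m/(\delta n)$ for all $n$. The expected number of forgotten failures is at most $\delta m$, so the expected total number of failures is at most $(1+\delta)m$.*

*Proof.* Let $f_t^0$ be the failure probabilities of the original learner. Let $K$ be the number of episodes kept among the first $n-1$. The decisions to keep are independent of the outcomes. So, given $K=t$, episode $n$ has the law of the original episode $t+1$. Moreover,
$$P(K=t)\le\frac1\delta\int_0^1\binom{n-1}{t}u^t(1-u)^{n-1-t}\,du=\frac1{\delta n}.$$
By (1), $f_n\le\sum_tf^0_{t+1}/(\delta n)\le m/(\delta n)$.

Before each kept episode, the expected number of discarded ones is
$$E[1/U]-1=\frac1\delta\ln\frac1{1-\delta}-1\le\delta .$$
Those preceding the $t$-th kept episode each fail with probability $f_t^0$. Summing over $t$ proves the second claim. ∎

**Remark 9 (Other losses).** The proof applies to any non-negative episode loss, such as the positive part of the regret against the best feasible policy. The expected cumulative loss grows by a factor of at most $1+\delta$. The expected loss of episode $n$ is at most $1/\delta$ times the original average over $n$ episodes.

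With $\delta=1/2$, the risk is at most $2m/n$. We finish by showing that neither this rate nor its price can be improved in order.

**Theorem 10 (Optimality).**

*(i) For every learner and all $m,n\ge1$, some feasible MDP with $m$ unsafe pairs has $d_n\ge\frac18\min\{1,m/n\}$.*

*(ii) Let $m$ be large and $0\le D\le m/2$. Equip the uniform explorer with any rule, possibly depending on the whole history, that decides after each failure whether to forget it. Among rules that forget at most $D$ failures in expectation in every MDP with $m$ unsafe pairs,*
$$\inf_{\text{rule}}\ \sup_{\text{MDP}}\ \sup_n\ n\,d_n=\Theta\Big(\frac{m^2}{D+\sqrt m}\Big).$$

*Proof.* (i) Take one state with $m+1$ actions, each of which ends the episode. Under $P_i$, action $i$ is safe and the others cause damage with probability $p=\min\{1,m/(2n)\}$. Under $P_0$, all actions cause damage with probability $p$.

The runs under $P_i$ and $P_0$ can be coupled until action $i$ causes damage under $P_0$. Writing $A_n$ for the $n$-th action,
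$$\sum_iP_i(A_n=i)\le\sum_i\big[P_0(A_n=i)+P_0(i\text{ causes damage before episode }n)\big]\le1+pn .$$
So for some $i$ we have $d_n\ge p(m-pn)/(m+1)\ge p/4$.

(ii) For the upper bound, never forget if $D\le\sqrt m$, and apply Theorem 4(i). Otherwise use Algorithm 1 with $\delta=D/m$.

For the lower bound, take the two-lock MDP of Theorem 4 with $\alpha=1$ and $p=1/m$. Attach to each episode an independent Bernoulli$(p)$ variable that decides whether a visit to the clock causes damage. Let $Y_j$ be the time of the $j$-th success. Consider three events.

- At most $4D$ failures are forgotten. By Markov's inequality this has probability at least $3/4$.
- In the first $m^3$ episodes, the first lock is never passed while $c$ is alive, nor the second while $w$ is alive. This has probability at least $1-2m^{-4}$.
- $Y_k\ge km-5m^{3/2}$ and $Y_{k+\lfloor4D\rfloor}\le km+4Dm+5m^{3/2}$. By Chebyshev's inequality this has probability at least $3/4$.

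All three hold with probability at least $1/3$. In that case the clock dies between times $Y_k$ and $Y_{k+\lfloor4D\rfloor}$. Every later episode fails until the pit dies, which takes at most $b+\ell+4D\le3m$ episodes and includes at least $b$ damages.

Thus $\sum d_n\ge b/3$ over a fixed window of length $O(m(D+\sqrt m))$ that starts after time $m^2/4$. Some $n$ in this window has $nd_n=\Omega(m^2/(D+\sqrt m))$. ∎

## 6. Conclusions

We determined how unsafe a single late episode of barrier learning can be. With $m$ unsafe pairs, every barrier-driven explorer has worst-case risk asymptotic to $\Psi((m/3)^{3/2}/n)$. For Assured Q-Learning, the constant in front of $1/n$ can be exponential in the number of states. Forgetting episodes at a random rate gives the minimax risk $O(m/n)$ in every episode, for a constant-factor increase in expected violations. It remains open whether a learner with more memory can reach that rate without ever retrying an action it has found unsafe.
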